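# Tight Guarantees for Static Threshold Policies When Some Applicants Are Faster Than Others

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision-maker with $k$ identical items fixes a threshold and serves the applicants who clear it, first come first served. Values are independent, with known distributions, and ties may be broken at random. The best guarantee for such a policy is known for uniformly random and for adversarial arrival orders. We ask what happens when applicants race at unequal speeds. Arrival times are exponential, independent of each other and of the values, with unknown rates that differ by a factor of at most $r$.

We find the tight guarantee $\gamma_{k,r}$ for every $k$ and $r$, and show that the loss $1-\gamma_{k,r}$ is within $3/\sqrt{k}$ of $\sqrt{(1-1/r)\ln k/k}$. Thus the random-order loss of about $1/\sqrt{2\pi k}$ does not survive any fixed $r>1$. However, for fixed $r$ and $k\to\infty$, a policy that sees who has arrived and raises its threshold at most once recovers this loss, including the constant.

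A static threshold attaining $\gamma_{k,r}$ can be set from the stockout probability alone. For $r=1$, this proves a conjecture of Arnosti and Ma.

## 1. Introduction

There are $k$ identical items and $n>k$ applicants, each of whom wants one item. Applicant $i$ has a value $V_i\ge0$, drawn independently from a known distribution $F_i$ with finite mean. A *static threshold policy* declares an applicant eligible if her value clears a fixed threshold, and serves eligible applicants as they arrive until the items run out. The goal is to maximize the expected total value of those served.

Arnosti and Ma (2022) use this model to study eligibility rules for vaccines, housing and race entries. For a uniformly random arrival order, they show that the best guarantee relative to the offline optimum is
$$\gamma_k=1-e^{-k}k^k/k!\approx 1-1/\sqrt{2\pi k}.$$
For an adversarial order, the loss is larger by a factor of order $\sqrt{\ln k}$.

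**Unequal speeds.** A uniformly random order means that everybody is equally good at claiming an item. But some people can refresh a booking page all day and others cannot, and those with the greatest need may be among the slowest. We therefore give applicant $i$ a *speed* $w_i\in[1,r]$. She arrives after an exponential time with rate $w_i$, independently of everything else.

Equivalently, each successive applicant is drawn from those remaining with probability proportional to her speed. The model thus also describes a lottery in which each person holds between $1$ and $r$ tickets. The decision-maker knows $r$ but not the speeds.

**Key questions and contributions.** How much of the benefit of random order survives when the race is slightly unfair, and how should the eligibility rule respond?

Our first contribution is the exact guarantee of static thresholds for all $k$ and $r$, with simple rules that attain it. Our second is to show that the benefit of random order is fragile: a $1-1/r$ share of the adversarial logarithm returns. Our third is to show that, for large supply, one adjustment of the threshold repairs the damage.

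**Terminology and notation.** An *instance* consists of $k$, the distributions and the speeds. *Demand* $D$ is the number of eligible applicants. The *performance* of a policy is the expected total value of the applicants it serves. The *prophet's value* is the expected sum of the $k$ largest values. The *LP value*, defined in Section 3, is an upper bound on the prophet's value.

Define
$$\mathsf{UT}(d)=\min(1,d/k),\qquad 
\mathsf{AR}(d)=\begin{cases}1,& d<k,\\[2pt] 1-\displaystyle\prod_{m=d-k+1}^{d}\frac{m}{m+1/r},& d\ge k.\end{cases}$$
The first is *utilization* when demand is $d$. The second is the *acceptance rate* of an applicant of speed $1$ who faces $d$ eligible rivals of speed $r$. It is non-increasing in $d$. Let
$$U(\lambda)=\mathbb E[\mathsf{UT}(\mathrm{Pois}(\lambda))],\qquad A(\lambda)=\mathbb E[\mathsf{AR}(\mathrm{Pois}(\lambda))].$$
As $\lambda$ grows, $U$ increases strictly from $0$ to $1$ and $A$ decreases strictly from $1$ to $0$. They cross at a single point $\lambda_{k,r}$, and we set
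$$\gamma_{k,r}:=U(\lambda_{k,r})=A(\lambda_{k,r}).$$
When $r=1$ we have $\lambda A(\lambda)=kU(\lambda)$, so $\lambda_{k,1}=k$ and $\gamma_{k,1}=\gamma_k$.

### 1.1. An Upper Bound for Every Speed Ratio

**Theorem 1.** *For every $k\ge1$, $r\ge1$ and $\epsilon>0$, there is an instance with speeds in $[1,r]$ on which every static threshold has performance less than $\gamma_{k,r}+\epsilon$ times the prophet's value. This remains true if the speeds are known and each applicant is given her own threshold in advance.*

**Example 1.** Fix $M>0$ and a small $\delta>0$. There are $\lceil\delta^{-2}\rceil$ applicants of speed $r$, each with value $1$ with probability $\delta$. There is one applicant of speed $1$, with value $M/\delta$ with probability $\delta$. All other values are $0$.

The prophet's value is about $k+M$. A policy under which $\lambda$ fast applicants of value $1$ are eligible on average earns at most about $kU(\lambda)+MA(\lambda)$. We choose $M$ so that this expression peaks at $\lambda_{k,r}$.

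### 1.2. A Matching Lower Bound

Call $g$ a *convex sales statistic* if it is non-decreasing, convex and non-constant on $\{0,\dots,k\}$, and $g(d)=g(k)$ for $d\ge k$. Two examples are utilization and the stockout indicator $\mathbf 1(d\ge k)$. A threshold is *matched to* $\lambda>0$ if
$$\mathbb E[g(D)]=\mathbb E[g(\mathrm{Pois}(\lambda))]$$
for at least one such $g$.

**Theorem 2.** *On every instance with speeds in $[1,r]$, any threshold matched to $\lambda_{k,r}$ has performance at least $\gamma_{k,r}$ times the LP value. In particular, this holds if the stockout probability equals $\mathbb P(\mathrm{Pois}(\lambda_{k,r})\ge k)$, or if expected utilization equals $\gamma_{k,r}$.*

For $r=1$, the utilization rule is the main positive result of Arnosti and Ma (2022). The stockout rule is the conjecture with which their paper ends.

**Remark 1.** To handle atoms, give each applicant an independent uniform tie-breaker. She clears the threshold $(t,\theta)$ if $V_i>t$, or if $V_i=t$ and her tie-breaker is at most $\theta$. Eligibility probabilities can then be varied continuously, so a matched threshold exists for every $g$ and $\lambda$.

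### 1.3. The Cost of Unequal Speeds

**Theorem 3.** *For every $k\ge1$ and $r\ge1$,*
$$\sqrt{(1-1/r)\ln k}-3\ \le\ \sqrt k\,(1-\gamma_{k,r})\ \le\ \sqrt{(1-1/r)\ln k}+2 .$$

For fixed $r>1$, the loss is therefore asymptotic to $\sqrt{(1-1/r)\ln k/k}$. It is $O(1/\sqrt k)$ if and only if $r=1+O(1/\ln k)$.

The intuition is as follows. When demand exceeds supply by about $\sqrt k$, the last $k^{-1/2}$ fraction of the queue is turned away. A slow applicant among fast rivals lands there with probability about $k^{-1/(2r)}$. To protect her, the decision-maker must make stockouts polynomially rare, and this wastes items.

### 1.4. Raising the Threshold Once

Suppose now that the decision-maker sees the identity of every arriving applicant, eligible or not. The *single-raise policy* uses a lenient threshold with expected demand $k$, and a strict threshold with expected demand $k-k/\ln k$.

Define the *slack* as the number of items left, minus the expected number of applicants still to come who clear the strict threshold. The policy starts with the lenient threshold. It moves permanently to the strict one when the slack first falls to $\sqrt k/\ln k$ or below. It uses neither the speeds nor $r$.

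**Theorem 4.** *For every $r\ge1$ there is a $k_0$ such that, on every instance with $k\ge k_0$ and speeds in $[1,r]$, the single-raise policy has performance at least $\gamma_k-3/(\sqrt k\ln k)$ times the LP value.*

Even the prophet cannot guarantee more than $\gamma_k$ times the LP value (see Yan 2011). Hence, for every fixed $r$, the optimal online loss against this benchmark is $(1+o(1))/\sqrt{2\pi k}$. We have not tried to make $k_0$ small.

### 1.5. A Comparison Result for Bernoulli Sums

Theorem 2 rests on the following result, which makes no reference to the arrival order.

**Theorem 5.** *Let $D$ be a sum of $N\ge k$ independent Bernoulli variables. Let $Y$ be $\mathrm{Pois}(\lambda)$ with $\lambda>0$, or $\mathrm{Bin}(N,p)$ with $0<p<1$. If $\mathbb E[g(D)]=\mathbb E[g(Y)]$ for a convex sales statistic $g$, then*
$$\mathbb E[\min(D,k)]\ge\mathbb E[\min(Y,k)]\qquad\text{and}\qquad \mathbb P(D\ge j)\le\mathbb P(Y\ge j)\ \text{ for all } j\ge k.$$

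So a matched Poisson demand is at once the worst case for wasted items and for every level of excess demand.

### 1.6. Roadmap

Section 2 reviews related work. Sections 3, 4 and 5 prove Theorems 2, 3 and 4, and Section 3 also proves Theorem 5. Section 6 discusses mistuned thresholds, other rationing rules and a fixed number of applicants. The appendices prove Theorem 1 and the propositions of Section 6.

## 2. Literature Review

### 2.1. Between Random and Adversarial Order

Esfandiari et al. (2017) introduced the prophet secretary problem, in which values from known distributions arrive in uniformly random order. Our arrival order is the ranking model of Luce (1959) and Plackett (1975).

For the secretary problem, Kesselheim et al. (2015) identify weak forms of randomness that suffice, and Bradac et al. (2020) let some applicants arrive adversarially. For prophet inequalities with one item, Arsenis et al. (2021) study thresholds when the order is chosen from a small family, and Peng and Tang (2022) design independent arrival times. In these last two papers the decision-maker controls the order. We know of no earlier tight analysis of $k$-unit static thresholds under unequal speeds.

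### 2.2. Comparison to Existing Results

| | Equal speeds | Fixed ratio $r>1$ | Adversarial order |
|---|---|---|---|
| Static threshold, tight guarantee | $\gamma_k$ | $\gamma_{k,r}$ (**new**) | $\beta_k$ |
| Static threshold, loss for large $k$ | $\sim1/\sqrt{2\pi k}$ | $\sim\sqrt{(1-1/r)\ln k/k}$ (**new**) | $\Theta(\sqrt{\ln k/k})$ |
| Online policies, loss against the LP | $\sim1/\sqrt{2\pi k}$ | $\sim1/\sqrt{2\pi k}$ (**new**) | $\le1/\sqrt{k+3}$ |

**Static thresholds in random order.** The guarantee $\gamma_k$ is due to Yan (2011) for identical distributions, Ehsani et al. (2018) for $k=1$, and Arnosti and Ma (2022) in general. Example 1 adapts the hard instance of Arnosti and Ma, which also pairs many low values with a rare high one.

**Static thresholds in adversarial order.** The order of the loss is due to Hajiaghayi et al. (2007) and Ghosh and Kleinberg (2016). Chawla et al. (2020) prove the guarantee $\beta_k$, which is our constant with $\mathsf{AR}(d)$ replaced by $\mathbf 1(d<k)$. Jiang et al. (2022b) show that it is tight, and T. Jiang (2026) extends this to applicant-specific thresholds. To our knowledge, $\beta_k$ was the best available static guarantee for $r>1$. We have $\gamma_{k,r}>\beta_k$ for every $r$, with convergence as $r\to\infty$.

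**Techniques.** Lemma 1 below is the decomposition used by Chawla et al. and by Arnosti and Ma. Both papers then find the worst demand distribution by optimizing two probabilities at a time, with calculations specific to their acceptance rates. We instead use the classical fact that relative log-concavity makes distribution functions cross once (see Whitt 1985). Our observation is that matching a sales statistic places this crossing at or before $k$, which handles all acceptance rates together.

**Adaptive policies.** For adversarial order, Alaei (2014) guarantees $1-1/\sqrt{k+3}$ of the LP value, and Jiang et al. (2022a) find the tight constant. J. Jiang (2026) studies thresholds that depend on the remaining stock. Our single-raise policy borrows protection levels from Littlewood (1972), and is similar in spirit to the single re-solving step of Reiman and Wang (2008).

## 3. Proof of Theorem 2

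The *LP value*, written $\mathcal{LP}$, is the supremum of $\sum_i\mathbb E[V_iZ_i]$ over random variables $Z_i\in[0,1]$ with $\sum_i\mathbb E[Z_i]\le k$. Since $V_iZ_i\le tZ_i+(V_i-t)^+$, every $t\ge0$ satisfies
$$\mathcal{LP}\le tk+\sum_i\mathbb E[(V_i-t)^+].\tag{1}$$
Let $D_{-i}$ be the number of eligible applicants other than $i$.

### 3.1. Wasted Items and Crowded-Out Applicants

**Lemma 1.** *With speeds in $[1,r]$, the performance of any threshold is at least*
$$\min\Big\{\mathbb E[\mathsf{UT}(D)],\ \min_i\mathbb E[\mathsf{AR}(D_{-i})]\Big\}\cdot\mathcal{LP}.$$

*Proof.* Condition on the values and tie-breakers, and suppose that $i$ is eligible with $d$ eligible rivals. If $d<k$, she is served. Otherwise she is turned away exactly when the first $k$ eligible arrivals are all rivals. While she and $m$ rivals have yet to arrive, a rival comes first with probability at most $rm/(rm+1)$. Multiplying over $m=d,\dots,d-k+1$ shows that she is served with probability at least $\mathsf{AR}(d)$.

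The value of a served applicant equals $t+(V_i-t)^+$. Exactly $\min(D,k)$ applicants are served, and $D_{-i}$ is independent of $V_i$. So performance is at least
$$tk\,\mathbb E[\mathsf{UT}(D)]+\sum_i\mathbb E[(V_i-t)^+]\,\mathbb E[\mathsf{AR}(D_{-i})].$$
Now compare with (1). $\square$

### 3.2. A Single Crossing

Take $D$ and $Y$ as in the first two sentences of Theorem 5, and put $\Delta_j=\mathbb P(D\ge j)-\mathbb P(Y\ge j)$. We include a proof of the following standard fact because the equality cases matter.

**Lemma 2.** *The sign of $\Delta_j$, valued in $\{1,0,-1\}$, is non-increasing over the integers $j\ge1$ in the support of $Y$.*

*Proof.* Let $f_j=\mathbb P(D=j)$ and $\pi_j=\mathbb P(Y=j)$. The polynomial $\sum_jf_jz^j$ has only real roots, so by Newton's inequalities $f_j/\binom Nj$ is log-concave on $\{0,\dots,N\}$. The sequence $\binom Nj/\pi_j$ is also log-concave there. It is geometric in the binomial case, and a geometric sequence divided by $(N-j)!$ in the Poisson case.

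Hence $f_j/\pi_j$ is log-concave, and it is positive on an interval. The indices in the support of $Y$ with $f_j\ge\pi_j$ therefore form an interval $[u,v]$. This interval is nonempty because both distributions have total mass one.

We have $\Delta_0=0$ and $\Delta_{j+1}-\Delta_j=\pi_j-f_j$. So $\Delta$ increases strictly up to index $u$, and is non-increasing from $u$ to $v+1$. It then increases strictly to its final value $0$, reached at $N+1$ or in the limit. Thus $\Delta_j>0$ for $1\le j\le u$, and $\Delta_j<0$ for $j>v$ in the support of $Y$. The claim follows. $\square$

*Proof of Theorem 5.* Let $c_j=g(j)-g(j-1)$. Then $0\le c_1\le\dots\le c_k$ and $c_k>0$, and the hypothesis reads
$$\sum_{j=1}^kc_j\Delta_j=0.\tag{2}$$
If $\Delta_k>0$, then Lemma 2 makes $\Delta_1,\dots,\Delta_k$ all positive, contradicting (2). So $\Delta_k\le0$, and hence $\Delta_j\le0$ for all $j\ge k$. This is the second conclusion.

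The first conclusion says that $\sum_{j=1}^k\Delta_j\ge0$. This is clear if no term is negative. Otherwise let $m$ be the first index with $\Delta_m<0$, so that $\Delta_m,\dots,\Delta_k$ are all negative. We must have $c_m>0$, or else the sum in (2) would be at most $c_k\Delta_k<0$. Moreover, $c_j\Delta_j\le c_m\Delta_j$ for every $1\le j\le k$. Summing gives $0\le c_m\sum_{j=1}^k\Delta_j$. $\square$

### 3.3. Completing the Proof

Consider a threshold matched to any $\lambda>0$. Theorem 5 gives $\mathbb E[\mathsf{UT}(D)]\ge U(\lambda)$. Because $\mathsf{AR}$ is non-increasing and equals $1$ below $k$, it also gives
$$\mathbb E[\mathsf{AR}(D_{-i})]\ge\mathbb E[\mathsf{AR}(D)]=1-\sum_{j\ge k}\big(\mathsf{AR}(j-1)-\mathsf{AR}(j)\big)\,\mathbb P(D\ge j)\ge A(\lambda).$$
By Lemma 1,
$$\text{performance}\ \ge\ \min\{U(\lambda),A(\lambda)\}\cdot\mathcal{LP}.\tag{3}$$
Taking $\lambda=\lambda_{k,r}$ proves Theorem 2. $\square$

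## 4. Proof of Theorem 3

Write $\alpha=1/r$ and $\ell=(1-\alpha)\ln k$, so that $k^{-\alpha/2}=e^{\ell/2}/\sqrt k$. Let $\pi_\lambda$ be the mass function of $\mathrm{Pois}(\lambda)$.

Since $U$ increases and $A$ decreases, $\gamma_{k,r}$ lies between $U(\lambda)$ and $A(\lambda)$ for every $\lambda$. We use $\lambda=k-b\sqrt k$ with $0\le b<\sqrt k$. For $Y\sim\mathrm{Pois}(\lambda)$,
$$k(1-U(\lambda))=b\sqrt k+\mathbb E[(Y-k)^+].$$
The last term is at most $\mathbb E|Y-\lambda|\le\sqrt k$, so
$$b\le\sqrt k\,(1-U(\lambda))\le b+1.\tag{4}$$

**Lemma 3.** *For every $j\ge0$,*
$$1-\mathsf{AR}(k+j)\le k^{-\alpha/2}\,(1+j/\sqrt k).\tag{5}$$
*If $k\ge2$, then*
$$\sum_{0\le j\le\sqrt k}\pi_k(k+j)\,\big(1-\mathsf{AR}(k+j)\big)\ge\frac{k^{-\alpha/2}}{4e^3}.\tag{6}$$

*Proof.* We have $1-\mathsf{AR}(k+j)=\prod_{m=j+1}^{k+j}(1+\alpha/m)^{-1}$. Use $(1+1/m)^\alpha\le1+\alpha/m\le e^{\alpha/m}$ and $\sum_{m=j+1}^{k+j}1/m\le1+\ln\frac{k+j+1}{j+1}$ to obtain
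$$\frac1e\left(\frac{j+1}{k+j+1}\right)^{\alpha}\le1-\mathsf{AR}(k+j)\le\left(\frac{j+1}{k+j+1}\right)^{\alpha}.$$
The fraction in parentheses is at most $k^{-1/2}(1+j/\sqrt k)$, which gives (5).

For $k\ge2$ and $j\le\sqrt k$, the same fraction is at least $k^{-1/2}\cdot\frac{j+1}{2\sqrt k}$, where the second factor is at most $1$. Hence
$$1-\mathsf{AR}(k+j)\ge k^{-\alpha/2}\,\frac{j+1}{2e\sqrt k}.$$
Stirling's bound $\pi_k(k)\ge1/(e\sqrt k)$ gives
$$\pi_k(k+j)\ge\pi_k(k)\,e^{-j(j+1)/(2k)}\ge\frac1{e^2\sqrt k}.$$
Finally, $\sum_{0\le j\le\sqrt k}(j+1)\ge k/2$. Together these prove (6). $\square$

**Upper bound on the loss.** Let $b=\max(1,\sqrt\ell)$. If $b\ge\sqrt k$, the claimed bound is trivial. Otherwise put $z=k/\lambda\ge1+1/\sqrt k$, so that $1+j/\sqrt k\le z^j$. Then
$$\sum_{j\ge0}\pi_\lambda(k+j)\Big(1+\frac j{\sqrt k}\Big)\le\mathbb E[z^{Y-k}]=\exp\Big(b\sqrt k+k\ln\big(1-b/\sqrt k\big)\Big)\le e^{-b^2/2}.\tag{7}$$
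By (5), $\sqrt k\,(1-A(\lambda))\le e^{(\ell-b^2)/2}\le1$. With (4), this gives $\sqrt k\,(1-\gamma_{k,r})\le b+1\le\sqrt\ell+2$.

**Lower bound on the loss.** Let $b=\sqrt\ell-3$, which we may assume is positive. Then $\sqrt k\ge e^{\ell/2}\ge90e^{3b}$, so $x=b/\sqrt k\le1/2$ and $\ln(1-x)\ge-x-x^2/2-x^3$. For $d\le k+\sqrt k$,
$$\ln\frac{\pi_\lambda(d)}{\pi_k(d)}=b\sqrt k+d\ln(1-x)\ge-\frac{b^2}2-b-\frac{b^2/2+2b^3}{\sqrt k}\ge-\frac{b^2}2-b-\frac1{90}.$$
The last step uses $b^2/2+2b^3\le e^{3b}$. Combining this with (6) and $\ell/2=b^2/2+3b+9/2$ yields
$$\sqrt k\,(1-A(\lambda))\ge\exp\Big(2b+\frac92-\frac1{90}-3-\ln4\Big)\ge e^{2b}\ge b.$$
By (4), both $U(\lambda)$ and $A(\lambda)$ are at most $1-b/\sqrt k$. Hence so is $\gamma_{k,r}$. $\square$

## 5. Proof of Theorem 4

Put $L=\ln k$, $s=\sqrt k/L$ and $\eta=L^{-4}$. Throughout, $k$ is sufficiently large in terms of $r$ alone.

Let $X_i$ indicate that $i$ clears the lenient threshold, let $D=\sum_iX_i$, and let $p_i=\mathbb E[X_i]$. Let $q_i\le p_i$ be the probability that she clears the strict threshold. Then $\sum_ip_i=k$ and $\sum_i(p_i-q_i)=k/L$.

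Up to the raise, the slack after a set $S$ of applicants has arrived is
$$k-\sum_{j\in S}X_j-\sum_{j\notin S}q_j=\sum_{j\notin S}(p_j-q_j)-\sum_{j\in S}(X_j-p_j).\tag{8}$$
It starts at $k/L>s$ and falls by at most $1$ per arrival. In particular, items cannot run out before the raise. If the raise occurs, let $\mu=\sum_{j\notin S}q_j$ at that moment. The number of items left is then in $(\mu+s-1,\ \mu+s]$.

We use the maximal form of Bernstein's inequality (Freedman 1975). If $Z_1,Z_2,\dots$ are independent, lie in $[0,1]$ and have total mean at most $v$, then
$$\mathbb P\Big(\max_m\Big|\sum_{j\le m}(Z_j-\mathbb E Z_j)\Big|\ge y\Big)\le2\exp\Big(-\frac{y^2}{2v+y}\Big).\tag{9}$$

The next lemma says that the raise comes late, when little uncertainty remains and a margin of $s$ items is enough.

**Lemma 4.** *Fix $i$ and condition on her value and tie-breaker. With probability at least $1-1/k$, items never run out, and $\mu\le2\eta k$ if the raise occurs.*

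*Proof.* Call an applicant *late* if she arrives after time $\ln(1/\eta)$. Applicants are late independently, each with probability between $\eta^r$ and $\eta$. Consider three events:

1. The sum of $q_j$ over late applicants is at most $2\eta k$.
2. The sum of $p_j-q_j$ over late applicants is at least $3k^{2/3}$.
3. Every initial segment $S$ of the arrival order has $\sum_{j\in S}(X_j-p_j)\le k^{2/3}+1$.

The first sum has mean at most $\eta k$. The second has mean at least $k/L^{4r+1}\ge4k^{2/3}$. For the third, condition on the arrival times and omit the term of $i$, which is at most $1$. In each case, (9) with $v=k$ and $y=k^{2/3}$ shows that the event fails with probability at most $2e^{-k^{1/3}/3}$.

On events 2 and 3, (8) exceeds $s$ until the first late arrival. So everyone who comes after the raise is late, and event 1 gives $\mu\le2\eta k$.

Now condition also on the arrival times and on any history up to a raise with $\mu\le2\eta k$. The values of the remaining applicants other than $i$ are still independent, with their original distributions. For items to run out, the number of these applicants who clear the strict threshold must exceed its mean by at least $s-2$. By (9), this has probability at most
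$$2\exp\Big(-\frac{(s-2)^2}{4\eta k+s}\Big)\le 2e^{-L^2/5}.$$
The four failure probabilities sum to less than $1/k$. $\square$

**Lemma 5.** *The expected number of unused items is at most $k(1-\gamma_k)+2s$.*

*Proof.* If there is no raise, $(k-D)^+$ items are unused. Among Bernoulli sums with a given mean, the expectation of a convex function is at most its value under the Poisson distribution with that mean (Hoeffding 1956, letting the number of terms grow). So
$$\mathbb E[(k-D)^+]\le\mathbb E[(k-\mathrm{Pois}(k))^+]=k(1-\gamma_k).$$

If there is a raise, let $H$ count the later applicants who clear the strict threshold. At most $s+(\mu-H)^+$ items are unused. Given the history, $H$ has mean $\mu$ and variance at most $\mu$, so this quantity has conditional mean at most $s+\sqrt\mu$. By Lemma 4 and $\mu\le k$, this case contributes at most $s+\sqrt{2\eta k}+1/\sqrt k\le2s$. $\square$

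Let $W=\sum_i\mathbb E[V_iX_i]$. Applying (1) at the lenient threshold shows that $\mathcal{LP}\le W$. Performance equals $W$ minus the expected value of rejected applicants with $X_i=1$. These are of two kinds.

Those who clear the strict threshold are rejected only if items run out. By Lemma 4, their expected total value is at most $W/k$.

The others have value at most the strict threshold $t'$, and $W\ge t'(k-k/L)$. Since $\mathbb E[D]=k$, the expected number of rejected applicants with $X_i=1$ equals the expected number of unused items.

By Lemma 5, the fraction of $W$ that is lost is therefore at most
$$\frac1k+\frac{k(1-\gamma_k)+2s}{k-k/L}\le1-\gamma_k+\frac3{\sqrt k\,L},$$
where we used $1-\gamma_k\le1/\sqrt{2\pi k}$ and that $k$ is large. $\square$

## 6. Discussion: Mistuned Thresholds and Other Forms of Unequal Access

### 6.1. Ignoring the Speeds

The logarithm in Theorem 3 grows slowly, so a correctly tuned threshold still performs well. It is much more costly to tune for equal speeds when they are unequal.

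**Proposition 1.** *Let $k\ge2$. With speeds in $[1,r]$, setting expected utilization to $\gamma_k$ guarantees $A(k)$ times the prophet's value and no more. Moreover,*
$$\frac{k^{-1/(2r)}}{4e^3}\le1-A(k)\le2k^{-1/(2r)}.$$

For example, if some applicants are twice as fast as others, the worst-case loss of this rule is of order $k^{-1/4}$.

### 6.2. Other Rationing Rules

The proof of (3) uses only two properties of first-come-first-served allocation. Exactly $\min(D,k)$ eligible applicants are served. And, given all values and tie-breakers, an eligible applicant with $d$ rivals is served with probability at least $a(d)$, where $a$ is non-increasing and equals $1$ below $k$. Any rule with these properties satisfies (3), with $\mathbb E[a(\mathrm{Pois}(\lambda))]$ in place of $A(\lambda)$.

In particular, Theorem 2 holds even if an adversary chooses the speeds in $[1,r]$ after seeing the values. Taking $a(d)=\mathbf 1(d<k)$ recovers the guarantee of Chawla et al. (2020). We also obtain a remedy for settings in which some decisions can wait.

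**Proposition 2.** *Let $1\le B\le k$. Suppose that the first $k-B$ eligible applicants are served on arrival, and that the remaining items go by uniform lottery to the other eligible applicants once all have arrived. On every instance, some static threshold guarantees*
$$1-\frac{2+\sqrt{2\ln(k/B)}}{\sqrt k}$$
*times the LP value under every arrival order.*

Thus holding back any fixed share of the supply for a final lottery removes the logarithm.

### 6.3. A Fixed Number of Applicants

**Proposition 3.** *Over instances with $n>k$ applicants and speeds in $[1,r]$, the tight guarantee of a common static threshold, against either benchmark, is*
$$\max_{0\le p\le1}\ \min\big\{\mathbb E[\mathsf{UT}(\mathrm{Bin}(n-1,p))],\ \mathbb E[\mathsf{AR}(\mathrm{Bin}(n-1,p))]\big\}.$$

For two applicants and one item, this is $(r+1)/(2r+1)$. See Jiang et al. (2022b) for the adversarial counterpart.

**Open questions.** The proof of Theorem 4 uses the independence of arrival times and values. We do not know whether the constant $1/\sqrt{2\pi}$ can be recovered when speeds depend on values in an unknown way. The best online guarantee for a given $k$ and $r>1$ is also open.

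## Appendix A. Proof of Theorem 1

**Lemma 6.** *There is an $M>0$ such that $kU(\lambda)+MA(\lambda)\le\gamma_{k,r}(k+M)$ for all $\lambda\ge0$.*

*Proof.* For bounded $f$, the derivative of $\mathbb E[f(\mathrm{Pois}(\lambda))]$ is $\sum_d\pi_\lambda(d)(f(d+1)-f(d))$. Therefore, for $\lambda>0$,
$$\frac{kU'(\lambda)+MA'(\lambda)}{\pi_\lambda(k-1)}=\sum_{d\le k-1}\frac{\pi_\lambda(d)}{\pi_\lambda(k-1)}-M\sum_{d\ge k-1}\big(\mathsf{AR}(d)-\mathsf{AR}(d+1)\big)\frac{\pi_\lambda(d)}{\pi_\lambda(k-1)}.\tag{10}$$
Each ratio is a positive multiple of $\lambda^{d-k+1}$. So the first sum is non-increasing in $\lambda$ and the second is non-decreasing. Both are positive, so we can choose $M>0$ to make (10) vanish at $\lambda_{k,r}$. This point then maximizes $kU+MA$, and the maximum is $\gamma_{k,r}(k+M)$. $\square$

Use this $M$ in Example 1. The prophet's value is at least
$$M+(1-\delta)\,\mathbb E\big[\min\big(\mathrm{Bin}(\lceil\delta^{-2}\rceil,\delta),k\big)\big],$$
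which tends to $M+k$ as $\delta\to0$.

Fix any applicant-specific thresholds. Let $D_1$ count the eligible fast applicants of value $1$, and let $\lambda=\mathbb E[D_1]$. The fast applicants contribute at most $k\,\mathbb E[\mathsf{UT}(D_1)]$. The slow applicant faces at least $D_1$ rivals of speed $r$, so she contributes at most $M\,\mathbb E[\mathsf{AR}(D_1)]$.

Barbour and Hall (1984) show that a sum of independent Bernoulli variables with means $p_i$ is within total variation distance $\sum_ip_i^2/\sum_ip_i$ of the Poisson distribution with the same mean. For $D_1$, this distance is at most $\delta$. Hence
$$\text{performance}\le kU(\lambda)+MA(\lambda)+\delta(k+M).\tag{11}$$
By Lemma 6, this is at most $(\gamma_{k,r}+\delta)(k+M)$. Taking $\delta$ small proves the theorem. $\square$

## Appendix B. Proofs of Propositions 1–3

*Proof of Proposition 1.* The threshold is matched to $\lambda=k$, and $A(k)\le\gamma_k=U(k)$ because $\mathsf{AR}$ is non-increasing in $r$. So (3) gives the guarantee $A(k)$. The bounds on $1-A(k)$ follow from Lemma 3 and $\mathbb E[(\mathrm{Pois}(k)-k)^+]\le\sqrt k$.

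For tightness, take Example 1 with any $M$. For small $\delta$, admitting every applicant of value $1$ gives expected utilization above $\gamma_k$, so the threshold excludes the value $0$. Demand then differs from $D_1$ with probability at most $\delta$, and so $\gamma_k\le U(\lambda)+2\delta$, where $\lambda=\mathbb E[D_1]$. Hence $\liminf_{\delta\to0}\lambda\ge k$. By (11), the limiting ratio to the prophet's value is at most $(k+MA(k))/(k+M)$. Now let $M\to\infty$. $\square$

*Proof of Proposition 2.* An applicant with $k+j$ rivals either is served on arrival or enters a lottery with $B$ items and $B+j+1$ entrants. So we may take
$$1-a(k+j)=\frac{j+1}{B+j+1}\le\frac{\sqrt k}B\Big(1+\frac j{\sqrt k}\Big).$$
Let $b=\max\{1,\sqrt{2\ln(k/B)}\}$. The claim is trivial if $b\ge\sqrt k$. Otherwise match the threshold to $\lambda=k-b\sqrt k$. Inequality (7) holds for every $1\le b<\sqrt k$, and gives
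$$1-\mathbb E[a(\mathrm{Pois}(\lambda))]\le\frac{\sqrt k}{B}\,e^{-b^2/2}\le\frac1{\sqrt k}.$$
Combine this with (4) and the form of (3) in Section 6.2. $\square$

*Proof of Proposition 3.* The two expectations are monotone in opposite directions and cross at some $p^*\in(0,1)$. Let $\gamma$ be their common value there, which is the stated maximum, and let $Y\sim\mathrm{Bin}(n-1,p^*)$.

By continuity, there is a threshold with $\max_i\mathbb P(D_{-i}\ge k)=\mathbb P(Y\ge k)$. For a maximizing $i$, Theorem 5 gives $\mathbb E[\mathsf{UT}(D)]\ge\mathbb E[\mathsf{UT}(D_{-i})]\ge\gamma$. For every $i$, Lemma 2 gives $\mathbb P(D_{-i}\ge j)\le\mathbb P(Y\ge j)$ for all $j\ge k$, and so $\mathbb E[\mathsf{AR}(D_{-i})]\ge\gamma$. Lemma 1 now yields the guarantee.

For tightness, modify Example 1 to have $n-1$ fast applicants whose value is always $1$. The prophet's value is at least $M+(1-\delta)k$. A common threshold makes each fast applicant eligible independently with some probability $p$, so its performance is at most
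$$k\,\mathbb E[\mathsf{UT}(\mathrm{Bin}(n-1,p))]+M\,\mathbb E[\mathsf{AR}(\mathrm{Bin}(n-1,p))].$$
Up to a positive factor, the derivative in $p$ is the right side of (10), with $\pi_\lambda$ replaced by the mass function of $\mathrm{Bin}(n-2,p)$. The nonzero ratios are positive multiples of $(p/(1-p))^{d-k+1}$. As in Lemma 6, some $M>0$ makes $p^*$ a maximizer, so performance is at most $\gamma(k+M)$. Letting $\delta\to0$ completes the proof. $\square$
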